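# Minimax Limits of Bias Correction for Dose Curve Estimation with Bernoulli Outcomes

Claude

*Autonomous unpublished manuscript*

## Abstract

Debiased estimators of the average dose canonical function (ADCF) have a remainder of order $r_1r_2+r_2^2$, where $r_1$ and $r_2$ are the uniform errors of the propensity and outcome models. For log-odds under a binary treatment, the squared term is known to be unavoidable, so root-$n$ estimation requires $r_2=O(n^{-1/4})$. We determine how far this requirement can be relaxed for a continuous treatment, in the model fitted by varying-coefficient networks. In this model the log-odds are polynomial in the dose, and the coefficients are arbitrary functions of the covariates.

First, when the fitted curves are not flat, $r_2^2$ can be replaced by $r_2^k$ for every $k$. The necessary and sufficient price is a factor $\exp\{\Theta(k^2\log k)\}$. With a known propensity score, the root-$n$ rate is attainable exactly when $r_2$ decays polynomially. Some polynomial rate is attainable exactly when $r_2\le\exp\{-c\sqrt{\log n\log\log n}\}$ for some $c>0$. The lower bound is built from Hermite–Padé approximants. Second, we find the exact power of $r_2$ for generic finite dose sets and for $L^q$ errors. For curves linear in the dose, we show that $r_2^2$ is unavoidable precisely for Pearson links.

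## 1 Introduction

Causal effects on a binary outcome are commonly reported on the log-odds scale. Li et al. (2025) study the corresponding dose curve, the ADCF, and estimate it by extending the targeted regularization of Shi et al. (2019) and Nie et al. (2021). Their error bound is
$$O_p\big(n^{-1/3}\sqrt{\log n}+r_1r_2+r_2^2\big).$$
The last term comes from the curvature of the link. It remains even in a randomized experiment, where $r_1=0$.

Two lines of work bear on whether this term can be improved. In the structure-agnostic framework of Balakrishnan et al. (2023), the nuisance functions are known only to lie near given fits. Jin and Syrgkanis (2025) prove there that a remainder of the above form is optimal for the log-odds difference under a binary treatment. In the other direction, higher-order orthogonal moments (Mackey et al., 2018; Bonhomme et al., 2024) remove bias to a fixed order in likelihood models, provided a certain Gram matrix is nonsingular.

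However, neither result settles the continuous-treatment model that Li et al. fit. Their last layer has weights that are polynomial in the dose, followed by a sigmoid. Suppose that the true curves also have this form. Variation in the covariates that the fit has missed then appears in the data as an average of logistic curves. At two doses, such an average looks like a single logistic curve. On an interval of doses it generally does not, and its shape carries information about the curvature bias.

We measure how much information there is, and make three contributions.

1. **The price of bias correction of every order.** With $\varepsilon=n^{-1/2}+r_1r_2$, the minimax risk lies between $c\min\{k^{ck^2}\varepsilon,\,k^{-Ck}r_2^k\}$ and $k^{Ck^2}(\varepsilon+r_2^k)$ for all $k\ge2$ (Theorem 4.5). Both bounds hold around every bounded fit whose curves are uniformly non-flat.

2. **The threshold that replaces $n^{-1/4}$.** We give necessary and sufficient conditions on $r_2$ for the rate $\varepsilon$, for the rate $\varepsilon^{1-o(1)}$, and for some power of $\varepsilon$ (Corollary 4.6).

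3. **Exact exponents in neighboring models.** With $J$ generic doses and curves of degree $p$, the optimal power of $r_2$ is the least $k$ with $k+pk(k+1)/2>J$ (Theorem 4.2). With $L^q$ errors it is $q$ (Theorem 4.8). For linear curves and a general link, the square is unavoidable if and only if the inverse link is a Pearson distribution function (Theorem 4.9).

## 2 Problem Statement and Notations

We observe $n$ independent copies of $(X,A,Y)$ with $Y\in\{0,1\}$. The covariate space $\mathcal X\subset\mathbb R^d$ has positive finite Lebesgue measure. The dose space $\mathcal A$ is $[0,1]$ or a finite subset of it. The propensity score $\pi(a\mid x)$ is a density with respect to the uniform distribution $\nu$ on $\mathcal A$.

Let $\sigma(t)=1/(1+e^{-t})$, and let $\mathcal P_p$ denote the real polynomials of degree at most $p$. For a fixed $p\ge1$, the model and the ADCF are
$$\mathbb E[Y\mid X=x,A=a]=\sigma(\theta(x,a)),\qquad \theta(x,\cdot)\in\mathcal P_p,\qquad \psi(a)=\mathbb E\,\theta(X,a).$$
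Every coefficient of $\theta(x,\cdot)$ may be an arbitrary measurable function of $x$. In particular, the model is not partially linear.

**Notation.** For a function on $[0,1]$, $\|f\|$ is the supremum norm, $\|f\|_2$ is the $L^2$ norm, and $\|f\|_\circ=\min_{b\in\mathbb R}\|f-b\|_2$. Unless stated otherwise, the positive constants $c,C,c_0,r_0$ depend only on $p$ and on the constants $B,\tau$ below. The values of $c$ and $C$ may change between appearances.

We treat the fits $\hat\theta,\hat\pi$ as fixed measurable functions, as when they are trained on a separate sample.

**Assumption 2.1 (Regularity of the fits).** There are constants $B\ge1\ge\tau>0$ such that, for every $x$:

1. $\hat\theta(x,\cdot)$ belongs to $\Theta=\{\vartheta\in\mathcal P_p:\|\vartheta\|\le B,\ \|\vartheta'\|\ge\tau\}$;
2. $\hat\pi(\cdot\mid x)$ is a density with values in $[1/B,B]$.

This assumption is in force throughout. It concerns only the fits, so it can be checked.

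**Definition 2.2 (Minimax risk).** For $2\le q\le\infty$, let $\mathcal M_q$ consist of the laws in the model, with any distribution of $X$, such that
$$\sup_{x,a}|\pi-\hat\pi|\le r_1,\qquad \Big\|\,\|\theta(X,\cdot)-\hat\theta(X,\cdot)\|\,\Big\|_{L^q}\le r_2 .$$
Set
$$\mathfrak R_q=\inf_{\hat\psi}\sup_{\mathcal M_q}\mathbb E\|\hat\psi-\psi\|_2,\qquad \mathfrak R=\mathfrak R_\infty,\qquad \varepsilon=n^{-1/2}+r_1r_2.$$

We always take $0\le r_1\le1$ and $n^{-1/2}\le r_2\le r_0$ for a small constant $r_0$. The case $q=\infty$ is the uniform error used by Li et al. Since $\hat\theta$ is bounded, small uniform errors on the mean and log-odds scales agree up to constants.

## 3 Higher-Order Estimator

Write $\delta=\theta-\hat\theta$. Taylor's theorem gives
$$\sigma(\theta)-\sigma(\hat\theta)=\sum_{m=1}^k\delta^m\frac{\sigma^{(m)}(\hat\theta)}{m!}+O(|\delta|^{k+1}).\tag{1}$$
For fixed $x$, the sum has the form
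$$f(a)=\sum_{m=1}^kQ_m(a)\frac{\sigma^{(m)}(\vartheta(a))}{m!},\qquad Q_m\in\mathcal P_{mp},\tag{2}$$
with $\vartheta=\hat\theta(x,\cdot)$ and $Q_1=\delta(x,\cdot)$. We therefore look for weights that recover $Q_1$ from $f$.

**Construction.** Let $\boldsymbol b_x(a)$ be the vector with entries $a^j\sigma^{(m)}(\hat\theta(x,a))/m!$, for $1\le m\le k$ and $0\le j\le mp$. Its length is
$$D_k=k+pk(k+1)/2 .$$
Let $G_x=\int\boldsymbol b_x\boldsymbol b_x^\top d\nu$, and let $\boldsymbol e(t)$ have entries $t^j\mathbb 1\{m=1\}$. When $G_x$ is invertible, put $w_x(t,a)=\boldsymbol e(t)^\top G_x^{-1}\boldsymbol b_x(a)$ and
$$\hat\psi^{(k)}(t)=\frac1n\sum_{i=1}^n\Big[\hat\theta(X_i,t)+\frac{w_{X_i}(t,A_i)}{\hat\pi(A_i\mid X_i)}\big\{Y_i-\sigma(\hat\theta(X_i,A_i))\big\}\Big].$$
This is a version of the projection idea of Waterman and Lindsay (1996) and Bonhomme et al. (2024). Its risk is governed by
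$$W_k=\sup_x\ \sup_{f\ne0\text{ of the form (2)}}\frac{\|Q_1\|}{\|f\|_{L^2(\nu)}} .$$

**Lemma 3.1 (Risk of the estimator).** *If every $G_x$ is invertible and $1\le k\le q$, then*
$$\sup_{\mathcal M_q}\mathbb E\|\hat\psi^{(k)}-\psi\|_2\le Ck(1+W_k)\big(\varepsilon+r_2^{\min(k+1,q)}\big).$$

It remains to determine when $G_x$ is invertible, how fast $W_k$ grows, and whether another estimator can avoid that growth.

## 4 Methodology

Section 4.1 treats discrete doses. Section 4.2 gives two analytic estimates for continuous doses, and Section 4.3 derives the minimax bounds from them. Section 4.4 examines other error norms and other links.

All our lower bounds compare two random perturbations of the fit. Call a random pair $(U,V)\in\mathcal P_p\times\mathbb R$ *admissible* if $\|U\|+B|V|$ has $L^q$ norm at most $r_2/2$.

**Lemma 4.1 (Reduction to two perturbations).** *There is $\bar\vartheta\in\mathcal P_p$ with $\|\bar\vartheta\|_\circ\ge c$ for which the following holds. If $(U_0,V_0)$ and $(U_1,V_1)$ are admissible and*
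$$\big|\mathbb E\sigma(\hat\theta+U_1+V_1\hat\theta)-\mathbb E\sigma(\hat\theta+U_0+V_0\hat\theta)\big|\le c_0\varepsilon\quad\text{on }\mathcal X\times\mathcal A,\tag{3}$$
*then*
$$\mathfrak R_q\ge\tfrac18\big\|\mathbb EU_1-\mathbb EU_0+(\mathbb EV_1-\mathbb EV_0)\bar\vartheta\big\|_\circ .$$
*In particular, $\mathfrak R_q\ge c\varepsilon$.*

The proof also works for the loss $\|\cdot\|_\circ$. The lower bounds in our theorems therefore apply to contrasts between doses.

### 4.1 Discrete Treatment Estimation

**Theorem 4.2 (Exact exponent for $J$ doses).** *Suppose that $x\mapsto\hat\theta(x,\cdot)$ takes finitely many values. Let $J\ge p+1$ and $k_J=\min\{k:D_k>J\}$. For all $(a_1,\dots,a_J)\in[0,1]^J$ outside a closed null set, the dose space $\mathcal A=\{a_1,\dots,a_J\}$ gives*
$$\mathfrak R\asymp n^{-1/2}+r_1r_2+r_2^{k_J}.$$
*The constants and $r_0$ may depend on the doses and the fitted curves.*

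For $p=1$, the exponents are as follows.

| Number of doses | 2–4 | 5–8 | 9–13 | 14–19 |
|---|---|---|---|---|
| Optimal power of $r_2$ | 2 | 3 | 4 | 5 |

The case $J=2$ agrees with Jin and Syrgkanis (2025).

### 4.2 Continuous Treatment Estimation via Hermite–Padé Approximation

From now on, $\mathcal A=[0,1]$.

**Recovering the first-order term.** A nonconstant polynomial $\vartheta$ makes $e^{\vartheta(a)}$ transcendental over the rational functions. Hence the terms of (2) cannot cancel exactly. The first lemma limits how nearly they can cancel.

**Lemma 4.3 (Stability).** *For every $\vartheta\in\Theta$ and $k\ge1$, the representation (2) is unique, and*
$$\|Q_1\|\le(k+1)^{Ck^2}\|f\|_2 .$$

**Hiding a change in the average slope.** The second lemma shows that cancellation of this order occurs. It is realized by two populations whose curves differ from the fit only in intercept and scale.

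**Lemma 4.4 (Two nearly indistinguishable populations).** *Let $k\ge C$ be an integer and $0<\eta\le k^{-Ck}r_2^k$. There are random pairs $(U_0,V_0)$ and $(U_1,V_1)$ in $\{(u,v)\in\mathbb R^2:|u|+B|v|\le r_2/2\}$ such that $\mathbb EV_1-\mathbb EV_0=\eta$ and*
$$\sup_{|t|\le B}\big|\mathbb E\sigma(t+U_1+V_1t)-\mathbb E\sigma(t+U_0+V_0t)\big|\le k^{-ck^2}\eta .$$

### 4.3 Minimax Convergence Rate

Combining these lemmas gives the main result.

**Theorem 4.5.** *For every pair of fits satisfying Assumption 2.1 and every integer $k\ge2$,*
$$c\min\big\{k^{ck^2}\varepsilon,\ k^{-Ck}r_2^k\big\}\ \le\ \mathfrak R\ \le\ k^{Ck^2}\big(\varepsilon+r_2^k\big).$$

Let $C_k$ be the smallest constant such that $\mathfrak R\le C_k(\varepsilon+r_2^k)$ for all $n,r_1,r_2$. Applying the lower bound at order $k-1$, with $\varepsilon=r_2^k\to0$, shows that $\log C_k\asymp k^2\log k$ as $k\to\infty$.

**Corollary 4.6 (Thresholds).** *Consider any sequence of problems with $\varepsilon\to0$. Put $L=\log(1/\varepsilon)$ and $\lambda=\log(1/r_2)$.*

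1. *$\mathfrak R=O(\varepsilon)$ if and only if $\liminf\lambda/L>0$.*
2. *$\mathfrak R=\varepsilon^{1-o(1)}$ if and only if $\lambda/\sqrt{L\log L}\to\infty$.*
3. *$\mathfrak R=O(\varepsilon^\alpha)$ for some $\alpha>0$ if and only if $\liminf\lambda/\sqrt{L\log L}>0$.*
4. *If $\sqrt{L\log L}\lesssim\lambda=o(L)$, then $\log(\mathfrak R/\varepsilon)\asymp(L/\lambda)^2\log(L/\lambda)$.*
5. *For large $L$, $\mathfrak R\ge\exp\{-C(\lambda+\log L)\sqrt{L/\log L}\}$.*

In a randomized experiment $\varepsilon=n^{-1/2}$. An outcome error as slow as $n^{-0.01}$ then permits root-$n$ estimation. A fixed error, or one decaying as a power of $\log n$, forces a risk of at least $\exp\{-C\sqrt{\log n\log\log n}\}$. Thus a correct propensity score alone secures no polynomial rate.

**Remark 4.7 (Scope).** The polynomial form of the true curves is an assumption beyond those of Li et al.'s theorem. It immediately explains the sampling term $n^{-1/2}$, and our subject is its effect on $r_2^2$. As usual in the structure-agnostic framework, the lower bounds do not restrict methods that exploit additional smoothness in $x$.

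Non-flatness cannot be dropped. Suppose $\hat\theta\equiv t_0\ne0$, and let $U=\pm r_2/2$ with probabilities chosen so that $\mathbb E\sigma(t_0+U)=\sigma(t_0)$. Since $\sigma''(t_0)\ne0$, we have $|\mathbb EU|\asymp r_2^2$. Step 3 in the proof of Lemma 4.1 then gives $\mathfrak R\gtrsim r_2^2$.

### 4.4 Error Norm and Link Function Examples

#### 4.4.1 Errors in $L^q$

A weaker norm allows large errors in the log-odds on a small part of the population. This sets an exact limit on the order of correction.

**Theorem 4.8.** *For $2\le q<\infty$, with constants that also depend on $q$,*
$$\mathfrak R_q\asymp n^{-1/2}+r_1r_2+r_2^q .$$

A mean-square guarantee therefore allows no improvement on $r_2^2$. Any higher moment does.

#### 4.4.2 Pearson Links

Replace $\sigma$ by a real-analytic distribution function $H$ with $H'>0$ on $\mathbb R$. Call $H$ *Pearson* if
$$Q_1H'+Q_2H''=0\tag{4}$$
for some $Q_1\in\mathcal P_1$ and $Q_2\in\mathcal P_2$, not both zero.

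**Theorem 4.9.** *Let $p=1$. If $H$ is Pearson, then $\mathfrak R\asymp\varepsilon+r_2^2$. Otherwise $\mathfrak R\le C(\varepsilon+r_2^3)$. The constants also depend on $H$.*

The probit and Student $t$ links are Pearson. The logit and complementary log-log links are not.

## 5 Conclusion

In the varying-coefficient logit model with a continuous dose, the squared nuisance error can be improved to every power. The cost of order $k$ is $\exp\{\Theta(k^2\log k)\}$. With a known propensity score, polynomial rates end when $\log(1/r_2)$ falls below the order $\sqrt{\log n\log\log n}$.

We have not determined the constant in the exponent of the cost, or the exact risk below the threshold. In particular, we leave open whether $\mathfrak R\to0$ when $r_1=0$ and $r_2$ is fixed.

## Appendix A. Related Works

**Structure-Agnostic Bounds and Higher-Order Orthogonality.** The closest lower bound is that of Jin and Syrgkanis (2025). Mackey et al. (2018) and Jin, Mackey and Syrgkanis (2025) obtain higher-order corrections in the partially linear model from non-Gaussian treatment noise. Here the gain comes from the link, and the treatment density is arbitrary.

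Bonhomme et al. (2024, 2026) construct orthogonal moments of any fixed order in likelihood models. For the present model, we prove the required nonsingularity, determine the growth of the cost with the order, and show that every estimator pays it. Escanciano and Terschuur (2026) show that nonzero pointwise curvature has no finite-variance pairwise correction when covariates are nonatomic. For $k\ge2$ our moment has no curvature in the outcome model to correct.

**Random Coefficients and Mixture Lower Bounds.** Lemma 4.1 turns unresolved covariate variation into a random coefficient logit model. Fox et al. (2012) study identification in such models through derivatives of the choice probability. Escanciano (2016) shows that distribution functions and quantiles are irregularly identified. Randomizing over many covariate cells is a standard device, used for example by Robins and Ritov (1997). Obtaining priors by duality follows Lepski et al. (1999); see also Polyanskiy and Wu (2019). Theorem 4.8 uses the classical self-decomposability of the logistic law.

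**Transcendence Estimates.** The contour integral in Lemma 4.4 is due to Hermite and was developed by Mahler (1932). Coman and Poletsky (2003) proved that the extremal cancellation for degree-$k$ polynomials in $(z,e^z)$ is $\exp\{\frac12k^2\log k+O(k^2)\}$, and later treated other entire functions (2007). Lemma 4.3 is an estimate of this type. We prove it directly, by a determinant argument in the style of Siegel, because we need uniformity over $\Theta$.

Cancellation alone does not give a statistical lower bound. The small function must also satisfy $\deg Q_m\le m$ and have a first-order term that is not small. Step 2 in the proof of Lemma 4.4 arranges both.

## Appendix B. Proof Details

We use three standard facts.

- On the strip $|\operatorname{Im}t|\le1$ we have $|\sigma|\le1$ and $|1-\sigma|\le1$. Hence $|\sigma^{(m)}|\le m!$ on $\mathbb R$.
- A polynomial $P$ of degree at most $N$ satisfies $\|P'\|\le2N^2\|P\|$ (Markov), $\|P\|\le(N+1)\|P\|_2$ (Nikolskii), and $|P(z)|\le(4|z|+3)^N\|P\|$ for $z\in\mathbb C$ (Bernstein).
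- A signed measure of total mass zero and total variation at most one is a difference of two probability measures. To see this, add equal atoms at the origin to its positive and negative parts.

### B.1 Proof of Lemma 3.1 (Risk of the estimator)

By construction, $\int w_x(t,a)f(a)\,d\nu(a)=Q_1(t)$ for every $f$ of the form (2). The function $w_x(t,\cdot)$ is itself of that form. It is therefore the Riesz representer of $f\mapsto Q_1(t)$, and its $L^2(\nu)$ norm is at most $W_k$.

Let $R$ be the remainder in (1). We always have $|R|\le|\delta|^{k+1}$, and $|R|\le(k+1)|\delta|^k$ when $|\delta|\ge1$. Since $k\le q$, it follows that $|R|\le(k+1)|\delta|^{\min(k+1,q)}$.

Given $X=x$, the mean of a summand of $\hat\psi^{(k)}(t)$, minus $\theta(x,t)$, equals
$$\int w_x(t,\cdot)R\,d\nu+\int w_x(t,\cdot)\Big(\frac{\pi}{\hat\pi}-1\Big)\{\sigma(\theta)-\sigma(\hat\theta)\}\,d\nu .$$
The bias is thus at most $W_k\{(k+1)r_2^{\min(k+1,q)}+Br_1r_2\}$. Each summand has second moment at most $C(1+W_k^2)$. Integrating the squared bias and the variance over $t$ proves the lemma. ∎

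### B.2 Proof of Lemma 4.1 (Reduction to two perturbations)

**Step 1. The covariate distribution.** Cover $\Theta$ by finitely many Borel sets of diameter at most $\tau/2$ in the seminorm $\|\vartheta'\|$. One of them has a preimage of positive measure under $x\mapsto\hat\theta(x,\cdot)$. Let $X$ be uniform on that preimage, and put $\bar\vartheta=\mathbb E\hat\theta(X,\cdot)$. Then $\|\bar\vartheta'\|\ge\tau/2$. Equivalence of norms on $\mathcal P_p$ modulo constants gives $\|\bar\vartheta\|_\circ\ge c$.

**Step 2. Two random pairs of nuisance functions.** Let $b(x)$ and $g(x,a)$ be functions to be chosen, with $\int g\hat\pi\,d\nu=0$. Under hypothesis $j\in\{0,1\}$, draw
$$(\theta,\pi)=\begin{cases}(\hat\theta+U_j+V_j\hat\theta,\ \hat\pi)&\text{with probability }1/2,\\ (\hat\theta+jb\pm r_2/2,\ \hat\pi(1\pm jg))&\text{with probability }1/4\text{ for each sign.}\end{cases}$$
Averaging over the draw gives a law $\bar{\mathbb P}_j$ with propensity score $\hat\pi$ and some outcome mean $m_j$. Let $\Delta$ be the difference inside the absolute value in (3), and define
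$$S_\pm(b)=\sigma(\hat\theta+b+r_2/2)\pm\sigma(\hat\theta+b-r_2/2).$$
Then
$$4(m_1-m_0)=2\Delta+S_+(b)-S_+(0)+gS_-(b).\tag{5}$$

If $r_1r_2\le n^{-1/2}$, take $b=g=0$. Then $|m_1-m_0|\le c_0n^{-1/2}$ and $c\le m_0\le1-c$. The Kullback–Leibler divergence of $\bar{\mathbb P}_1^n$ from $\bar{\mathbb P}_0^n$ is at most $Cc_0^2$. For small $c_0$, their total variation distance is at most $1/2$.

If $r_1r_2>n^{-1/2}$, then $|\Delta|\le2c_0r_1r_2$. Define
$$g_b=-\frac{2\Delta+S_+(b)-S_+(0)}{S_-(b)} .$$
For $|b|\le1$ we have $S_+'(b)\asymp1$ and $S_-(b)\asymp r_2$. Hence $g_{b^*}\le0\le g_{-b^*}$ for $b^*=Cc_0r_1r_2$ with a suitable $C$.

Let $b(x)$ be the smallest zero in $[-b^*,b^*]$ of the continuous function $b\mapsto\int g_b\hat\pi\,d\nu$. This choice is measurable in $x$. Take $g=g_{b(x)}$, so that $|g|\le Cc_0r_1$. For small $c_0$ we have $|b|\le r_2/4$ and $B|g|\le r_1$, so the perturbed propensity scores are allowed. By (5), $\bar{\mathbb P}_0=\bar{\mathbb P}_1$.

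**Step 3. Independent draws on small cells.** Partition the covariate space into $M$ cells of probability $1/M$, and use an independent draw on each cell. This defines a prior for each $j$. Keep $n$ fixed and let $M\to\infty$.

- The resulting law belongs to $\mathcal M_q$ with probability tending to one. This is the law of large numbers when $q<\infty$, and holds almost surely when $q=\infty$.
- Its ADCF is an average of $M$ independent terms with bounded second moments. It converges in probability to $\psi_j=\bar\vartheta+\frac12\{\mathbb EU_j+(\mathbb EV_j)\bar\vartheta+j\,\mathbb Eb(X)\}$.
- The marginal law of the sample is within $n^2/M$ of $\bar{\mathbb P}_j^n$ in total variation. Indeed, the two conditional laws agree whenever the $X_i$ lie in distinct cells.

Put $s=\|\psi_1-\psi_0\|_2$. By these three facts, the maximal risk of any estimator is at least $\mathbb E_{\bar{\mathbb P}_j^n}\min\{\|\hat\psi-\psi_j\|_2,s\}$ for both $j$. The two truncated losses sum to at least $s$, and the total variation distance is at most $1/2$. Therefore $\mathfrak R_q\ge s/4$, which implies the stated bound.

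Finally, $\varepsilon\le2r_2$. The choice $U_0=U_1=0$, $V_0=0$, $V_1=c\varepsilon$ is thus admissible and satisfies (3) for small $c$. It gives $\mathfrak R_q\ge c\varepsilon$. ∎

### B.3 Proof of Lemma 4.3 (Stability)

We may assume $k\ge2$. Steps 1–3 prove that
$$F=\sum_{l=0}^{k-1}A_le^{l\vartheta},\quad A_l\in\mathcal P_{pk}\qquad\Longrightarrow\qquad\max_l\|A_l\|\le k^{Ck^2}\|F\|_2 .\tag{6}$$

**Step 1. A Wronskian bound.** Let $f_1,\dots,f_s$, with $s\le k$, be analytic and zero-free on the disc $|w-z|\le8k^2/\gamma$. Put $u_i=f_i'/f_i$. Suppose that $|u_i-\lambda_i|\le\gamma/8$ on the disc, for constants $\lambda_i$ at mutual distance at least $\gamma$. We claim that the Wronskian satisfies
$$|\operatorname{Wr}(f_1,\dots,f_s)(z)|\ge(\gamma/2)^{s(s-1)/2}\prod_i|f_i(z)|.\tag{7}$$

Use the identity
$$\operatorname{Wr}(f_1,\dots,f_s)=f_1\operatorname{Wr}(\tilde f_2,\dots,\tilde f_s),\qquad\tilde f_i=(u_i-u_1)f_i .$$
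Suppose $|u_i-\lambda_i|\le\beta\le\gamma/4$ for all $i$ on some disc. Then $|u_i-u_1|\ge\gamma/2$ there for $i\ge2$. After shrinking the radius by $8k/\gamma$, Cauchy's estimate gives $|(u_i-u_1)'|\le\beta\gamma/(4k)$. Hence
$$|\tilde f_i'/\tilde f_i-\lambda_i|\le\beta\{1+1/(2k)\}.$$
Since $\{1+1/(2k)\}^k<2$, this reduction can be repeated $s-1$ times. This proves (7).

**Step 2. Choosing a point far from all zeros.** Normalize $\max_l\|A_l\|=1$, and discard the indices with $A_l=0$. The polynomial $\vartheta'\prod_lA_l$ has at most $M=2pk^2$ zeros. Set
$$\gamma_0=\tau(2M+1)^{-p},\qquad\varrho=8k^2/\gamma_0,\qquad S=64pk\varrho .$$
The numbers $M$, $1/\gamma_0$ and $S$ are at most $k^C$.

Among the $M+1$ points $0,2S,\dots,2MS$, some point $z$ is at distance at least $S$ from every zero $\alpha$. For $a\in[0,1]$ we then have $|a-\alpha|\le(2M+1)|z-\alpha|$. Factoring the polynomials gives
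$$|A_l(z)|\ge(2M+1)^{-pk}\|A_l\|,\qquad\gamma:=|\vartheta'(z)|\ge\gamma_0 .$$
On the disc $|w-z|\le\varrho$,
$$\Big|\frac{A_l'(w)}{A_l(w)}\Big|\le\frac{2pk}{S}\le\frac\gamma{16},\qquad\Big|\frac{\vartheta'(w)}{\vartheta'(z)}-1\Big|\le\Big(1+\frac\varrho S\Big)^p-1\le\frac1{16k}.$$
Thus (7) applies to $f_l=A_le^{l\vartheta}$ with $\lambda_l=l\vartheta'(z)$.

The Wronskian of these functions is $P\prod_le^{l\vartheta}$, where $P$ is a polynomial of degree at most $2pk^2$. We have shown that $|P(z)|\ge k^{-Ck^2}\prod_l\|A_l\|$. Bernstein's inequality, together with $|z|\le k^C$ and $\|\vartheta\|\le B$, yields
$$\|\operatorname{Wr}\|\ge k^{-Ck^2}\prod_l\|A_l\|.\tag{8}$$

**Step 3. From the Wronskian to $\|F\|_2$.** Bernstein's inequality gives $|f_l(w)|\le e^{Ck}\|A_l\|$ for $|w|\le4$. Hence $\|f_l^{(i)}\|\le k^{Ck}\|A_l\|$ for $i<k$.

Choose $l$ with $\|A_l\|=1$. Replacing $f_l$ by $F$ leaves the Wronskian unchanged. Expanding the determinant and comparing with (8) gives
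$$\max_{i<k}\|F^{(i)}\|\ge k^{-C_1k^2}.$$

Let $T$ be the Taylor polynomial of $F$ at $0$ of degree $N$. Then $|F-T|\le e^{Ck}2^{-N}$ on $|w|\le2$, so $\|(F-T)^{(i)}\|\le k^{Ck}2^{-N}$ for $0\le i<k$. The Markov and Nikolskii inequalities applied to $T$ give
$$k^{-C_1k^2}\le(2N^2)^k\big(\|F\|_2+2k^{Ck}2^{-N}\big).$$
Take $N=C_2k^3$ for a large integer $C_2$. The second term on the right contributes at most half of the left side, and (6) follows.

**Step 4. Extracting $Q_1$.** Since $\sigma'=\sigma(1-\sigma)$, the ratio $\sigma^{(m)}/\sigma'$ is a polynomial in $\sigma$ of exact degree $m-1$. Hence there are $A_l\in\mathcal P_{pk}$ such that, for all $a$ and $t$,
$$\sum_{m=1}^kQ_m(a)\frac{\sigma^{(m)}(t)}{m!}=\sigma'(t)\sum_{l=0}^{k-1}A_l(a)\,\sigma(t)^l\{1-\sigma(t)\}^{k-1-l}.$$
Moreover, the $A_l$ all vanish only if the $Q_m$ all vanish.

Integrate over $t\in\mathbb R$. The terms with $m\ge2$ integrate to zero, so
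$$Q_1(a)=\sum_lA_l(a)\int_0^1y^l(1-y)^{k-1-l}\,dy .$$
This gives $\|Q_1\|\le\max_l\|A_l\|$. Setting $t=\vartheta(a)$ instead gives $f=\sigma'(\vartheta)\{1-\sigma(\vartheta)\}^{k-1}F$, so $\|F\|_2\le e^{Ck}\|f\|_2$. Both assertions now follow from (6). ∎

### B.4 Proof of Theorem 4.2 (Exact exponent for $J$ doses)

Write $k=k_J$, which is at least $2$.

**Step 1. Generic doses.** Fix a fitted curve $\vartheta$. By Lemma 4.3, the $D_k$ analytic functions $a^j\sigma^{(m)}(\vartheta(a))/m!$ are linearly independent. Let $\mathbf M$ be the $J\times D_k$ matrix of their values at the doses. Every $J\times J$ minor of $\mathbf M$ is a nonzero analytic function of $(a_1,\dots,a_J)$. Exclude the zero sets of all these minors, for all the finitely many fitted curves.

**Step 2. Upper bound.** Since $D_{k-1}\le J$, the columns with $m\le k-1$ are independent. Thus the Gram matrices of order $k-1$ are invertible and $W_{k-1}<\infty$. Lemma 3.1 gives the upper bound.

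**Step 3. Lower bound.** Restrict $\mathcal X$ to a set of positive measure on which the fitted curve is a single $\vartheta$. Let $\ell_{mj}(U)$ be the coefficient of $a^j$ in $U(a)^m$.

The functions $1$ and $\ell_{mj}$, for $1\le m\le k$ and $0\le j\le mp$, are nonzero polynomials in the coefficients of $U$. No two of them share a monomial, so they are linearly independent on $\{\|U\|\le1\}$. Hence this ball carries finitely supported signed measures $\Gamma_{mj}$ of mass zero such that
$$\int\ell_{m'j'}\,d\Gamma_{mj}=\mathbb 1\{(m',j')=(m,j)\}.$$

Put $r=r_2/2$. For a vector $\boldsymbol c=(c_{mj})$, let $\Gamma_{\boldsymbol c}$ be the image of $\sum c_{mj}r^{-m}\Gamma_{mj}$ under $U\mapsto rU$. Taylor's theorem gives
$$\Big(\int\sigma(\vartheta(a_i)+U(a_i))\,d\Gamma_{\boldsymbol c}\Big)_{i\le J}=\mathbf M_r\boldsymbol c,\qquad\mathbf M_r=\mathbf M+O(r).$$
Since $D_k>J$, we can select $J$ columns other than column $(1,1)$. For small $r$, the corresponding submatrix of $\mathbf M_r$ has a bounded inverse. So $\mathbf M_r\boldsymbol c=0$ has a bounded solution with $c_{11}=1$.

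For this solution, $\Gamma_{\boldsymbol c}$ has total variation at most $Cr^{-k}$, and
$$\Big\|\int U\,d\Gamma_{\boldsymbol c}\Big\|_\circ=\Big\|\sum_jc_{1j}a^j\Big\|_\circ\ge c .$$
Write a small multiple of $r^k\Gamma_{\boldsymbol c}$ as a difference of two probability measures. Lemma 4.1, with $V_0=V_1=0$, gives $\mathfrak R\ge cr_2^k$. It also gives $\mathfrak R\ge c\varepsilon$. ∎

### B.5 Proof of Lemma 4.4 (Two nearly indistinguishable populations)

Let $N=2\lfloor k/4\rfloor$. Then $N$ is even, and $k/3\le N\le k/2$ for $k\ge12$.

**Step 1. Hermite's integral.** Put $\omega(\zeta)=\prod_{l=0}^N(\zeta-l)$ and $h=\{(N/2)!\}^2$. For a contour enclosing $0,\dots,N$, define
$$E(t)=\frac{h^N}{2\pi i}\oint\frac{e^{t\zeta}}{\omega(\zeta)^N}\,d\zeta=\sum_{l=0}^NA_l(t)e^{lt}.$$
Apart from the factor $h^N$, this is a divided difference of $\zeta\mapsto e^{t\zeta}$ of order $T=N(N+1)-1$. The Hermite–Genocchi formula gives $|E(t)|\le h^N|t|^Te^{N|t|}/T!$. Since $h^N\le N^{N^2}$ and $T!\ge(N^2/e)^{N^2}$,
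$$|E(t)|\le(C/N)^{N^2}\qquad(t\in\mathbb C,\ |t|\le B+1).\tag{9}$$

By the residue theorem,
$$A_l(t)=\frac{h^N}{2\pi i}\oint_{|s|=1/2}\frac{e^{ts}}{\omega(l+s)^N}\,ds$$
is a polynomial of degree $N-1$. Using $\prod_{i=1}^l(i-\frac12)\ge l!/(l+1)$, we get $|\omega(l+s)|\ge h/\{2(N+1)^2\}$ on this circle. Hence all coefficients of $A_l$ are at most $N^{CN}$ in absolute value. Because $N$ is even, the leading coefficient is
$$\frac1{(N-1)!}\Big(\frac{h}{l!(N-l)!}\Big)^N>0 .\tag{10}$$

**Step 2. Passing to derivatives of $\sigma$.** Since $e^t=\sigma/(1-\sigma)$,
$$F_0:=\sigma(1-\sigma)^{N+1}E=\sum_{l=0}^NA_l\,\sigma^{l+1}(1-\sigma)^{N-l+1}.$$
Write $\partial=d/dt$ and $f_{ij}=\sigma^i(1-\sigma)^j$. Direct differentiation gives
$$(i-\partial)f_{ij}=(i+j)f_{i+1,j},\qquad(j+\partial)f_{ij}=(i+j)f_{i,j+1}.$$
Starting from $f_{11}=\sigma'$, we obtain
$$\sigma^{l+1}(1-\sigma)^{N-l+1}=\frac1{(N+1)!}\prod_{i=1}^l(i-\partial)\prod_{j=1}^{N-l}(j+\partial)\,\sigma'.\tag{11}$$
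Thus $F_0=\sum_{s=1}^{N+1}g_s\sigma^{(s)}$, where $g_s\in\mathcal P_{N-1}$ has coefficients bounded by $N^{CN}$.

The coefficient of $\sigma'$ in (11) is $l!(N-l)!/(N+1)!$, which is positive. By (10), every $l$ therefore contributes positively to the coefficient of $t^{N-1}$ in $g_1$. The term $l=N/2$ alone shows that the linear polynomial $g_1^{(N-2)}$ has slope
$$\kappa\ge\frac{h}{(N+1)!}\ge\frac{1}{(N+1)2^N}.$$

Now set $F=F_0^{(N-2)}/\kappa$. By Leibniz's rule, $F$ is a combination of the terms $g_s^{(i)}\sigma^{(m)}$, where $0\le i\le N-2$ and $m=s+N-2-i$. Each term satisfies
$$\deg g_s^{(i)}\le N-1-i\le m .$$
The value $m=1$ occurs only for $s=1$ and $i=N-2$. Consequently
$$F(t)=\sum_{m=1}^{2N-1}\sum_{j=0}^mc_{mj}t^j\sigma^{(m)}(t),\qquad c_{11}=1,\qquad\sum_{m,j}|c_{mj}|\le N^{CN}.\tag{12}$$
By (9) and Cauchy's estimate on discs of radius one, $|F|\le(C/N)^{N^2}$ on $[-B,B]$.

**Step 3. Passing to probability distributions.** Let $\rho=r_2/(2+2B)$. Consider the polynomials in $(u,v)$ of total degree at most $N^3$, with the supremum norm on $[-\rho,\rho]^2$. On this space define
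$$\Lambda P=\sum_{m,j}c_{mj}\,\partial_u^{m-j}\partial_v^jP(0,0).$$
By Markov's inequality, each differentiation multiplies the norm by at most $N^6/\rho$. Hence $\|\Lambda\|\le N^{CN}r_2^{-2N}$.

The Hahn–Banach and Riesz theorems give a signed measure $\Gamma$ on the square that represents $\Lambda$ and has total variation $\|\Lambda\|$. By (12), $\int d\Gamma=0$ and $\int v\,d\Gamma=1$.

For $|t|\le B$, let $P_t(u,v)=\sum_{m=0}^{N^3}\sigma^{(m)}(t)(u+vt)^m/m!$. Then $\Lambda P_t=F(t)$. On the square, $P_t$ differs from $\sigma(t+u+vt)$ by at most $(r_2/2)^{N^3}$. For large $N$, therefore,
$$\Big|\int\sigma(t+u+vt)\,d\Gamma\Big|\le(C/N)^{N^2}+N^{CN}2^{-N^3}\le k^{-ck^2}.$$
If $\eta\le k^{-Ck}r_2^k$, then $\eta\Gamma$ has total variation at most one. Writing it as a difference of two probability measures gives the required pairs. ∎

### B.6 Proof of Theorem 4.5 and Corollary 4.6 (Minimax convergence rate)

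**Step 1. The theorem.** The upper bound follows from Lemmas 3.1 and 4.3 at order $k-1$.

For large $k$, apply Lemma 4.4 with $\eta=\min\{c_0k^{ck^2}\varepsilon,\,k^{-Ck}r_2^k\}$. Substituting $t=\hat\theta(x,a)$ verifies (3). The $U_j$ are constant in the dose, so Lemma 4.1 gives $\mathfrak R\ge\eta\|\bar\vartheta\|_\circ/8$. For bounded $k$, the lower bound follows from $\mathfrak R\ge c\varepsilon$.

**Step 2. Sufficiency in the corollary.** Put $K=L/\lambda$ and $K_*=\sqrt{L/\log L}$. Then
$$\lambda/\sqrt{L\log L}=K_*/K,\qquad K_*^2\log K_*\sim L/2 .$$
Taking $k=\lceil K\rceil+1$ gives $\mathfrak R\le2k^{Ck^2}\varepsilon$. Together with $\mathfrak R\ge c\varepsilon$, this proves sufficiency in parts 1 and 2, and the upper bound in part 4.

If $K\le bK_*$, take $k=\lceil sK_*\rceil$ for a fixed $s>0$. Eventually
$$\mathfrak R\le e^{Cs^2L}\big(e^{-L}+e^{-sL/b}\big).$$
A small $s$ proves sufficiency in part 3.

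**Step 3. Necessity.** Along any subsequence with $K\to\infty$, take $k=\lfloor\min(K,K_*)/4\rfloor$. We may assume $c\le1$. Eventually $k^{-Ck}r_2^k\ge\varepsilon^{1/2}\ge k^{ck^2}\varepsilon$, so
$$\mathfrak R\ge ck^{ck^2}\varepsilon .$$
This proves necessity in part 1 and the lower bound in part 4. If $K\gtrsim K_*$ along a subsequence, then $k^2\log k\asymp L$, which proves necessity in part 2.

Finally, take $k=\lceil C'K_*\rceil$, with $C'$ large enough that $k^{ck^2}\varepsilon\ge1$. Then $\mathfrak R\ge c\exp\{-k(\lambda+C\log k)\}$, which gives part 5. Along a subsequence with $\lambda=o(\sqrt{L\log L})$, this lower bound is $\varepsilon^{o(1)}$. That proves necessity in part 3. ∎

### B.7 Proof of Theorem 4.8 (Errors in $L^q$)

The upper bound follows from Lemmas 3.1 and 4.3 with $k=\lceil q\rceil-1$.

For the lower bound, fix $v\in(0,1)$ and put $\alpha=1-(1+v)^{-2}\le2v$. Let $Z=\sum_{j\ge1}I_jE_j/j$, where the $I_j$ are Bernoulli$(\alpha)$, the $E_j$ are standard Laplace, and all are independent. Then
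$$\mathbb Ee^{isZ}=\prod_{j\ge1}\frac{1+(1-\alpha)s^2/j^2}{1+s^2/j^2}.$$
An independent standard logistic variable $\xi$ has characteristic function $\pi s/\sinh(\pi s)=\prod_j(1+s^2/j^2)^{-1}$. Hence $\xi/(1+v)+Z$ is again standard logistic. Equivalently,
$$\mathbb E\,\sigma\big(t-(1+v)Z+vt\big)=\sigma(t)\qquad\text{for all }t .$$

Rosenthal's inequality bounds the $q$-th absolute moment of a sum of independent centered variables $\zeta_j$ by $C_q\{\sum\mathbb E|\zeta_j|^q+(\sum\mathbb E\zeta_j^2)^{q/2}\}$. It gives $\mathbb E|Z|^q\le Cv$. Thus $(U_1,V_1)=(-(1+v)Z,\,v)$ is admissible for $v=cr_2^q$.

With $(U_0,V_0)=(0,0)$, the left side of (3) is zero. Lemma 4.1 gives $\mathfrak R_q\ge cr_2^q$ and $\mathfrak R_q\ge c\varepsilon$. ∎

### B.8 Proof of Theorem 4.9 (Pearson links)

The proof of Lemma 4.1 uses only that $\sigma$ is a distribution function with a positive continuous derivative. For $q=\infty$ and fixed $k$, the proof of Lemma 3.1 needs only locally bounded derivatives. Both lemmas therefore hold for $H$.

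**Step 1. Upper bounds.** For $k=1$, the functions $H'(\vartheta(a))$ and $aH'(\vartheta(a))$ are always independent. For $k=2$, a linear relation among the five basis functions yields (4), after the affine substitution $s=\vartheta(a)$ and analytic continuation. So they are independent when $H$ is not Pearson. In either case, compactness of $\Theta$ gives $W_k\le C$, and Lemma 3.1 applies.

**Step 2. Lower bound.** Suppose that (4) holds. The positive integrable function $H'$ is not monotone, so $H''$ has a zero but does not vanish identically. It follows that $Q_1$ is nonzero and has a real root. We may therefore normalize $Q_1(s)=\alpha+s$, and write $Q_2(s)=\beta_0+\beta_1s+\beta_2s^2$.

On functions of $s=t+u+vt$, the operators $\partial_u$ and $\mathcal E=u\partial_u+(1+v)\partial_v$ act as $d/ds$ and $s\,d/ds$. Define
$$\mathcal L=\alpha\partial_u+\mathcal E+\beta_0\partial_u^2+\beta_1\mathcal E\partial_u+\beta_2(\mathcal E^2-\mathcal E).$$
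Then $\mathcal L\{H(t+u+vt)\}=0$ for every $t$. Also $\mathcal L1=0$ and $\mathcal Lv=1+v$.

Fix a smooth even probability density supported in $[-1,1]^2$. Let $\phi_\rho$ be its rescaling to $[-\rho,\rho]^2$, where $\rho=r_2/(2+2B)$. Let $\Gamma$ have density $\mathcal L^*\phi_\rho$, where $\mathcal L^*$ is the formal adjoint. Its total variation is at most $C\rho^{-2}$, and integration by parts gives
$$\int d\Gamma=0,\qquad\int v\,d\Gamma=1,\qquad\int H(t+u+vt)\,d\Gamma=0 .$$
Write $c\rho^2\Gamma$ as a difference of two probability measures. Lemma 4.1 gives $\mathfrak R\ge cr_2^2$ and $\mathfrak R\ge c\varepsilon$. ∎
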